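# Which Nodes Move? Frame Selection by Structured Variational Inference in Dynamic Latent Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a dynamic latent space model is unchanged if the latent space is rotated differently at every time point. Existing guarantees for Bayesian fits therefore concern inner products, or positions realigned at each time, whereas applications read off which nodes moved. We determine the trajectories to which the structured mean-field variational posterior converges. With nodewise transition variances, it selects a rotating frame that minimizes an information-weighted sum of the *cube roots* of the nodes' path energies. With a common variance, it minimizes their plain sum. Consequently, if enough nodes are static, the nodewise method recovers the true trajectories up to a single orthogonal matrix, without being told which nodes are static. The common-variance method generally shows static nodes as moving. For Gaussian links and positions on a circle, a static majority suffices, and no method can improve this threshold. We also find the exact leading term of the optimal variational objective and the limits of the fitted variances. The limit theorems cover Gaussian and Bernoulli links.

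## 1. Introduction

Latent space models are popular for dynamic networks in large part because they turn a sequence of graphs into a moving picture. Node $i$ has a position $x_{it}\in\mathbb R^d$ at time $t$, and the law of the link $Y_{ijt}$ depends on $x_{it}^\top x_{jt}$. Zhao, Bhattacharya, Pati and Mallick (2024) fit this model to $n$ nodes and $T$ time points by structured mean-field (SMF) variational inference, under the prior

$$
\begin{aligned}
x_{i1}&\sim\mathcal N(0,\sigma_{0i}^2I_d),& x_{i(t+1)}\mid x_{it}&\sim\mathcal N(x_{it},\tau_i^2I_d),\\
\sigma_{0i}^2&\sim\text{Inverse-Gamma}(a_{\sigma_0},b_{\sigma_0}),&\tau_i^2&\sim\text{Gamma}(c_\tau,d_\tau).
\end{aligned}\tag{1}
$$

In the *common* version, all nodes share the two scales. In the *nodewise* version, the scales are independent across nodes. Zhao et al. bound the error in the inner products for both versions and compare them in a simulation where 90% of the nodes are static. They also interpret fitted trajectories in a classroom network.

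Those bounds do not determine the trajectories. Replacing $x_{it}$ by $R_t^\top x_{it}$, for arbitrary orthogonal matrices $R_t$, preserves every inner product but changes which nodes are at rest. We call such a path of matrices a *frame*. The likelihood is flat in the frame, so the prior and the learned variances must choose one. We ask which frame they choose, and whether it can be the true one.

Earlier error bounds for related estimators remove the frame from the loss. MacDonald, Levina and Zhu (2022) and Loyal (2024, 2025) allow a separate orthogonal matrix at each time, and the latter two papers use nodewise variances. Rastelli and Corneli (2021) note informally that velocity penalties discourage rotations. The closest work is Dalla Riva (2026), who describes the ambiguity through horizontal lifts and holonomy, building on the quotient geometry of Massart and Absil (2020). He discusses anchor nodes as a tractable special case and poses practical recovery of the dynamics as an open challenge. The horizontal lift and the idea of anchoring are thus not new. To our knowledge, the frame selected by a hierarchical prior has not been determined before.

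Our contributions are the following.

1. We identify the limits of the nodewise SMF trajectories and fitted variances, and the exact constant in the optimal objective (Theorem 1). The analysis of Zhao et al. bounds only the order of this objective.
2. We show that the common prior selects the frame of zero angular momentum (Theorem 2). The two versions of (1) therefore estimate different trajectories in general.
3. We give an explicit condition under which unlabeled static nodes make the nodewise method recover the true trajectories (Theorem 3). An example shows that the condition is sharp.

That learned variances induce concave penalties is familiar from automatic relevance determination (Wipf and Nagarajan, 2007). Likelihood-based choice of the scale for a single curve was studied by Wahba (1985) and by Szabó, van der Vaart and van Zanten (2013). The difficulty here is that $n$ such problems are coupled through a bilinear likelihood and a data-dependent frame. The frame affects only the constant in the objective, so bounds up to constant factors cannot identify it.

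**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $O(d)$ for the orthogonal group. Positive constants $c,C$ do not depend on $n$ or $T$, and $a\lesssim a'$ means $a\le Ca'$. Expectation under a variational distribution is $\mathbf E_q$. Throughout,
$$K=(nT)^{1/3}.$$

## 2. Limit of the Structured Variational Posterior

### 2.1 Modeling Framework

For $1\le i\ne j\le n$ and $1\le t\le T$, put $\theta^*_{ijt}=x_{it}^{*\top}x^*_{jt}$. The links are independent, and are either $\mathcal N(\theta^*_{ijt},\sigma^2)$ with known $\sigma$, or Bernoulli with log-odds $\theta^*_{ijt}$. After dividing Gaussian links by $\sigma^2$, both likelihoods have the form $\exp\{Y\theta-b(\theta)\}$, with $b(\theta)=\theta^2/(2\sigma^2)$ or $b(\theta)=\log(1+e^\theta)$.

The dimension $d\ge2$ is fixed and known. We make three assumptions.

* **(A1)** $x^*_{it}=f_i(t/T)$, where the curves $f_i$ may depend on $n$. They lie in the set $\mathcal F$ of $f\in C^1([0,1],\mathbb R^d)$ with $|f|\le C_0$ and with $\dot f$ bounded and Lipschitz with fixed constants.
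* **(A2)** The empirical law of $f_1,\dots,f_n$ converges weakly to a law $\mu$ on $\mathcal F$, and $\Sigma(r)=\int f(r)f(r)^\top d\mu(f)$ is positive definite for every $r\in[0,1]$.
* **(A3)** $n\to\infty$, $n=o(T^2)$ and $\log T=o(n)$.

The set $\mathcal F$ is compact in $C^1$, so the weak convergence in (A2) always holds along subsequences. The condition $n=o(T^2)$ is equivalent to $K=o(T)$, the regime in which smoothing over time improves the rate. In the notation of Zhao et al., (A1) corresponds to $L\asymp n$, for which their squared error bound is $K^{-2}$.

An SMF distribution $q$ has one factor $q_i$ for each trajectory and one factor for each scale. As in their squared-loss theorems, we restrict positions to $|x_{it}|\le C_1$ for a constant $C_1>C_0$. Fix a fractional power $\alpha\in(0,1)$ and let $p$ denote the prior. Up to a term not depending on $q$, the negative evidence lower bound is

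$$
F(q)=\alpha\Lambda(q)+D_{KL}(q\,\|\,p),\qquad \Lambda(q)=\mathbf E_q\log\frac{P(\mathcal Y\mid\mathcal X^*)}{P(\mathcal Y\mid\mathcal X)} .
$$

Let $\hat q$ be any SMF distribution with $F(\hat q)\le\inf F+o_P(nK)$. Define the fitted variances and their rescaled roots by

$$
\hat\tau_i^{-2}=\mathbf E_{\hat q}\,\tau_i^{-2},\qquad s_i=\sqrt{KT}\,\hat\tau_i .
$$

These are the moments that enter the message-passing updates of Zhao et al.

### 2.2 Nodewise Transition Variances

Let $\mathcal R$ be the set of absolutely continuous paths $R:[0,1]\to O(d)$ with square-integrable derivative. The energy of a trajectory $f$ seen in the frame $R$ is

$$
A(f;R)=\int_0^1\Big|\frac{d}{dr}\{R(r)^\top f(r)\}\Big|^2dr .
$$

Its Fisher information and information weight are

$$
J_f(r)=2\int b''\{f(r)^\top\phi(r)\}\,\phi(r)\phi(r)^\top d\mu(\phi),\qquad \kappa(f)=\int_0^1\operatorname{tr}\{J_f(r)^{1/2}\}\,dr .
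$$

The weight is unchanged when all curves are moved to another frame. For Gaussian links it is the same for every node. Put

$$
\Phi(R)=\int\kappa(f)^{2/3}A(f;R)^{1/3}d\mu(f),\qquad s(f;R)=\Big\{\frac{A(f;R)}{\gamma\kappa(f)}\Big\}^{1/3},\qquad \gamma=\frac{\sqrt\alpha\,(2-\alpha)}4 .
$$

**Theorem 1 (Frame selection with nodewise variances).** *Assume (A1)–(A3) and the nodewise prior. The set $\mathcal R^*$ of minimizers of $\Phi$ over $\mathcal R$ is nonempty, and the following limits hold in probability:*

$$
\frac{F(\hat q)}{n^{4/3}T^{1/3}}\longrightarrow\frac32\,\gamma^{2/3}\min_{\mathcal R}\Phi,\tag{2}
$$

$$
\inf_{R\in\mathcal R^*}\Big[\frac1{nT}\sum_{i,t}\mathbf E_{\hat q}\big|x_{it}-R(t/T)^\top x^*_{it}\big|^2+\frac1n\sum_i\min\{1,|s_i-s(f_i;R)|\}\Big]\longrightarrow0.\tag{3}
$$

The selected frames depend neither on $\alpha$ nor on the hyperparameters. The proof uses only that the prior density of $\tau_i^2$ is bounded below by a multiple of a power of $\tau_i^2$ near zero, so half-Cauchy priors give the same limit.

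The cube root arises as follows. The proof shows that a node with scale $s$ contributes $K$ times

$$
\frac{A}{2s^2}+\frac{\sqrt\alpha}2\kappa s-\frac{\alpha^{3/2}}4\kappa s .
$$

The terms are the prior cost of its motion, the cost of confining a random walk near that motion, and the gain from fitting noise. The minimum over $s$ is proportional to $A^{1/3}$. Many slightly moving nodes are therefore more expensive than a few fast ones with the same total energy.

Theorem 1 also shows what the fitted variances measure. For a typical moving node, $\hat\tau_i^2$ is proportional to $A^{2/3}/(KT)$. This exceeds the mean squared step $A/T^2$ by a diverging factor.

### 2.3 A Common Transition Variance

**Theorem 2 (Frame selection with a common variance).** *Assume (A1)–(A3) and the common prior. Put $\bar A(R)=\int A(f;R)\,d\mu$ and $\bar\kappa=\int\kappa\,d\mu$. The conclusions of Theorem 1 hold with $\Phi$ replaced by $\bar\kappa^{2/3}\bar A^{1/3}$ and $s(f;R)$ replaced by $\{\bar A(R)/(\gamma\bar\kappa)\}^{1/3}$. The minimizing frames are the solutions of $\dot R=-\Omega R$, where $\Omega(r)$ is determined by*

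$$
\Omega\Sigma+\Sigma\Omega=\int(f\dot f^\top-\dot ff^\top)\,d\mu(f).\tag{4}
$$

*In particular, the true trajectories are recovered up to one orthogonal matrix if and only if the right side of (4) vanishes identically.*

The right side of (4) is the total angular momentum of the nodes. The common prior removes it by counter-rotating every node, which produces the horizontal lift.

## 3. Recovery of the Latent Trajectories

### 3.1 Unknown Static Nodes

Let $\mu_0$ be the restriction of $\mu$ to the constant curves.

**Theorem 3 (Recovery up to one orthogonal matrix).** *In the setting of Theorem 1, suppose that*

$$
\min_{\Pi}\int\{\kappa(f)\,|\Pi f|\}^{2/3}d\mu_0>\int\{\kappa(f)\sup_r|f(r)|\}^{2/3}d(\mu-\mu_0),\tag{5}
$$

*where $\Pi$ ranges over orthogonal projections of rank two. Then $\mathcal R^*$ consists of the constant frames. Hence, in probability,*

$$
\min_{O\in O(d)}\frac1{nT}\sum_{i,t}\mathbf E_{\hat q}|x_{it}-Ox^*_{it}|^2\to0,\qquad \frac1n\sum_i\min\{1,|s_i-s(f_i;I_d)|\}\to0 .
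$$

Beyond (A1), the moving nodes may be arbitrarily fast and coordinated. Since $s(f;I_d)=0$ exactly when $f$ is constant, the fitted scales also separate the static nodes from those with energy bounded away from zero, with $o_P(n)$ errors.

The proof is a null space argument of the kind used for $\ell_p$ minimization (Gribonval and Nielsen, 2003). Any part of $\mu-\mu_0$ whose own contribution to $\Phi$ is minimized at the constant frames can be omitted from the right side of (5).

### 3.2 An Example

Take $d=2$, Gaussian links and trajectories on the unit circle. Let $\rho$ be the limiting fraction of moving nodes. Condition (5) is then $\rho<1/2$.

Suppose that the static and moving groups both start uniformly on the circle, and that the moving group makes one full turn at constant speed. The network has the same law at $r=0$ and $r=1$. If a frame adds angular velocity $\psi(r)$ to every node, the two methods minimize

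$$
\begin{aligned}
\text{nodewise:}&\quad(1-\rho)\|\psi\|_{L^2}^{2/3}+\rho\|\psi+2\pi\|_{L^2}^{2/3},\\
\text{common:}&\quad(1-\rho)\|\psi\|_{L^2}^2+\rho\|\psi+2\pi\|_{L^2}^2 .
\end{aligned}
$$

The common prior chooses $\psi=-2\pi\rho$. With 90% static nodes, it shows each of them traveling through $36^\circ$, and this error persists as the data grow. The nodewise prior chooses $\psi=0$ for every $\rho<1/2$.

For $\rho>1/2$ the nodewise prior chooses $\psi=-2\pi$, by Theorem 3 applied in that frame. The threshold is unavoidable. Holding either group still while the other turns gives the same law for the data, so no estimator can recover all configurations in which half the nodes move.

Zhao et al. align each fitted configuration with its predecessor by a Procrustes rotation before plotting. Applied to the exact trajectories of this example, that step rotates by $-2\pi\rho/T+O(T^{-3})$ per time point and recreates the $36^\circ$ drift. When static nodes are plausible, this is a reason to plot the nodewise fit without realignment.

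## 4. Discussion

The two versions of (1) satisfy the same inner-product error bound under (A1), yet they can disagree about which nodes moved. The common version encodes the assumption that the population has no net rotation. The nodewise version favors explanations in which few nodes move.

Our results give consistency in the selected frame but no rate, and we leave open whether Theorem 3 holds at the squared rate $K^{-2}$. They concern near-global optimizers of the exact variational objective for dense networks with zero intercept. We do not prove that coordinate ascent finds such an optimizer. Nor do we treat the tangent approximation to the Bernoulli likelihood, which may change the weights $\kappa$.

## Appendix A

### A.1 Preliminaries

For time sequences of vectors or matrices, put

$$
\langle y,w\rangle=T^{-1}\sum_t\operatorname{tr}(y_t^\top w_t),\quad\|y\|^2=\langle y,y\rangle,\quad\|y\|_\infty=\max_t|y_t|,\quad(\partial y)_t=T(y_{t+1}-y_t),\quad y^+_t=y_{t+1}.
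$$

Sums run over the times at which the terms are defined. Telescoping $|y_t|^2$ gives

$$
\|y\|_\infty^2\le\|y\|^2+2\|y\|\|\partial y\|.\tag{A.1}
$$

Suppressing the indices $ijt$, write $\theta=x_{it}^\top x_{jt}$ and

$$
\delta=\theta-\theta^*,\quad z=Y-b'(\theta^*),\quad v=b''(\theta^*),\quad B(\delta)=b(\theta^*+\delta)-b(\theta^*)-b'(\theta^*)\delta .
$$

Then $\Lambda(q)=\mathbf E_q\sum_{i\ne j,t}\{B(\delta)-z\delta\}$. The nodewise score and information are

$$
g_{it}=\sum_{j\ne i}(z_{ijt}+z_{jit})x^*_{jt},\qquad J_{it}=\frac2n\sum_{j\ne i}v_{ijt}x^*_{jt}x_{jt}^{*\top},
$$

so that $\operatorname{Cov}(g_{it})=nJ_{it}$. For large $n$, the $J_{it}$ are uniformly Lipschitz in $t/T$ and satisfy $cI\preceq J_{it}\preceq CI$. By (A2) and equicontinuity, $J_{it}-J_{f_i}(t/T)\to0$ uniformly. Write $\kappa_i=\kappa(f_i)$.

We stack sequences as vectors in $\mathbb R^{Td}$. Let $J_i=\operatorname{diag}(J_{it})$, and define the symmetric matrix $L$ by $y^\top Ly=\sum_t|y_{t+1}-y_t|^2$. For $s>0$, set

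$$
\tau_s^2=\frac{s^2}{KT},\qquad P_i^s=\alpha nJ_i+\tau_s^{-2}L,\qquad u_i^s=\alpha(P_i^s)^{-1}g_i,\qquad\Gamma_i^s=\frac{(u_i^s)^\top P_i^su_i^s}{2K}.
$$

Since $nT=K^3$,

$$
K^{-1}y^\top P_i^sw=\alpha K^2\langle y,J_iw\rangle+s^{-2}\langle\partial y,\partial w\rangle.\tag{A.2}
$$

Given a set $G$ of nodes and sequences $u_i,w_i$, put $\omega_{ijt}=u_{it}^\top x^*_{jt}+x_{it}^{*\top}u_{jt}$. Direct expansion gives

$$
\sum_t\sum_{i\ne j\in G}v\,\omega\,(w_{it}^\top x^*_{jt}+x_{it}^{*\top}w_{jt})=nT\sum_{i\in G}\langle w_i,J_i^Gu_i+k_i\rangle.\tag{A.3}
$$

Here $J_i^G$ is $J_i$ with its sum restricted to $j\in G$, and $k_{it}=(2/n)\sum_{j\in G\setminus\{i\}}v_{ijt}x^*_{jt}x_{it}^{*\top}u_{jt}$.

Suppose each $u_j$ is either zero or $u_j^s$ with $s$ in a fixed finite set. Even if these choices and $G$ depend on the data, Lemma 5(iii) in Section A.6 gives

$$
n^{-1}\sum_iK^2\|k_i\|^2=o_P(1).\tag{A.4}
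$$

Finally, for $A\ge0$, $\kappa>0$ and $s_*=\{A/(\gamma\kappa)\}^{1/3}$,

$$
\frac A{2s^2}+\gamma\kappa s=\frac32(\gamma\kappa)^{2/3}A^{1/3}+\gamma\kappa\,\frac{(s-s_*)^2(2s+s_*)}{2s^2}.\tag{A.5}
$$

Below, $\eta>0$ is a small rational number, sent to zero after $n\to\infty$. Constants do not depend on $\eta$ unless they carry it as a subscript.

### A.2 Proof of Theorem 1: Upper Bound

Let $V=\frac32\gamma^{2/3}\inf\Phi$. We show that

$$
\inf F/(nK)\le V+o_P(1).\tag{A.6}
$$

Smooth frames are dense in $\mathcal R$ for the $H^1$ norm, and $\Phi$ is continuous in that norm. Replacing each $f_i$ by $R^\top f_i$, with $R$ smooth, preserves $F$, the weights $\kappa_i$ and the assumptions. It therefore suffices to prove (A.6) with $\Phi(I_d)$ in place of $\inf\Phi$.

Let $\bar s_i$ be the least positive multiple of $\eta$ that is at least $s(f_i;I_d)$. These numbers lie in a fixed finite set. Write $P_i$, $\Gamma_i$ and $\bar\tau_i$ for the quantities at $s=\bar s_i$. Put $u_i=u_i^{\bar s_i}$ if $|\Gamma_i-\alpha^{3/2}\kappa_i\bar s_i/4|\le\eta$, and $u_i=0$ otherwise. By Lemma 5(ii), the second case occurs for $o_P(n)$ nodes. By (A.1) and (A.2),

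$$
K\|u_i\|+\|\partial u_i\|+K^{1/2}\|u_i\|_\infty\le C_\eta .
$$

Let $q_i$ be the law of $x_i^*+u_i+\xi_i$, where $\xi_i\sim\mathcal N(0,P_i^{-1})$ is conditioned on $\|\xi_i\|_\infty\le K^{-1/2}$. By symmetry $\xi_i$ is centered, and $q_i$ satisfies the support constraint for large $n$.

Equations (A.1) and (A.2) give $|y_t|^2\le C_\eta K^{-2}y^\top P_iy$ for all $y$. Each unconditioned coordinate of $\xi_i$ therefore has variance at most $C_\eta K^{-2}$. The conditioning event has probability at least $1-CTe^{-c_\eta K}\to1$, and $\mathbf E_q\|\xi_i\|^2\le C_\eta K^{-2}$.

Under $q$ we have $\max|\delta|\to0$, so $B(\delta)=\{1+o(1)\}v\delta^2/2$. The quadratic part $(u_{it}+\xi_{it})^\top(u_{jt}+\xi_{jt})$ of $\delta$ has expected sum of squares $o(nK)$. Lemma 5(i) gives $\sum z_{ijt}u_{it}^\top u_{jt}=o_P(nK)$. By independence of the $\xi_i$, (A.3) and (A.4),

$$
\Lambda(q)=\sum_i\Big\{\frac n2u_i^\top J_iu_i-g_i^\top u_i+\frac n2\mathbf E_q\xi_i^\top J_i\xi_i\Big\}+o_P(nK).\tag{A.7}
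$$

From the two densities, the divergence of $q_i$ from the random walk prior with $\sigma_{0i}=1$ and $\tau_i=\bar\tau_i$ equals

$$
\frac12\log\det(\bar\tau_i^2P_i)-\frac{\alpha n}2\mathbf E_q\xi_i^\top J_i\xi_i+\frac{K\|\partial x_i^*+\partial u_i\|^2}{2\bar s_i^2}+O_\eta(\log nT).\tag{A.8}
$$

For the scale factors we use a device of Zhao et al., restricting the priors to $\sigma_{0i}^2\in[1,2]$ and $\tau_i^2\in[\bar\tau_i^2,e^{1/T}\bar\tau_i^2]$. These restrictions have divergence $O_\eta(\log nT)=o(K)$ from the priors. On them, the conditional log prior density of the trajectory decreases by at most a constant.

The sequence $\partial x_i^*$ is bounded and has bounded total variation. Summation by parts gives

$$
|\langle\partial x_i^*,\partial u_i\rangle|\lesssim\|u_i\|_\infty.\tag{A.9}
$$

Combine (A.7)–(A.9) with Lemma 4 and the identity $\alpha g_i^\top u_i^{\bar s_i}=2K\Gamma_i$. This yields

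$$
\frac{F(q)}{nK}\le\frac1n\sum_i\Big\{\frac{A(f_i;I_d)}{2\bar s_i^2}+\frac{\sqrt\alpha}2\kappa_i\bar s_i-\frac{\alpha^{3/2}}4\kappa_i\bar s_i\Big\}+\eta+o_P(1).
$$

By the choice of $\bar s_i$, the right side is at most $\frac32\gamma^{2/3}\Phi(I_d)+C\eta+o_P(1)$. This proves (A.6).

### A.3 Proof of Theorem 1: Lower Bound and Convergence

Write $q=\hat q$, $m_{it}=\mathbf E_qx_{it}$ and $\xi_{it}=x_{it}-m_{it}$.

We use the subsequence criterion for convergence in probability. Every subsequence has a further subsequence along which, almost surely:

* $\limsup F(q)/(nK)\le V$;
* the limits in Lemma 5 hold for all rational $s$;
* the two events obtained below from Lemma 6 hold eventually.

We fix such an outcome and argue deterministically.

**Step 1: Preliminary bounds.** Let $D_i$ be the expected divergence of $q_i(\cdot\mid x_{i1})$ from the random walk started at $x_{i1}$ with variance $\hat\tau_i^2$. Let $D_i^0\ge0$ be the same quantity for the law of $\xi_i$. Expanding the squared increments gives

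$$
D_i=K\|\partial m_i\|^2/(2s_i^2)+D_i^0 .
$$

For a set $H$ of nodes, let $D_H\ge0$ be the divergence between the marginals of $q$ and $p$ on all the scales and the trajectories in $H$. The chain rule and Jensen's inequality $\mathbf E_q\log\tau_i^2\ge\log\hat\tau_i^2$ give

$$
D_{KL}(q\,\|\,p)\ge D_H+\sum_{i\notin H}D_i.\tag{A.10}
$$

Put $e_t=\mathbf E_q\sum_{i\ne j}\delta_{ijt}^2$. Apply Lemma 6 with $\beta=(1+\alpha)/2$ and $y=n$, and write $F=(\alpha/\beta)(\beta\Lambda+D_{KL})+(1-\alpha/\beta)D_{KL}$. Since $F(q)\lesssim nK$,

$$
\sum_te_t+\sum_iD_i\lesssim nK .
$$

Let $O_t\in O(d)$ minimize $\sum_i|Om_{it}-x^*_{it}|^2$, and let $a_t$ be the minimum. Lemma 5.4 of Tu et al. (2016) states that, for $n\times d$ matrices,

$$
|MM^\top-XX^\top|^2\ge2(\sqrt2-1)\,\sigma_{\min}(X)^2\min_{O\in O(d)}|M-XO|^2 .
$$

For the mean and true configurations, the diagonal contributes at most $4C_1^2a_t$ to the left side. The off-diagonal part is at most $e_t$, by Jensen's inequality. Hence $a_t\lesssim e_t/n$.

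If $a_t\le cn$ with $c$ small, then $\sum_{j\ne i}m_{jt}m_{jt}^\top\succeq c'nI$. Since $\operatorname{Var}_q(\theta_{ijt})\ge\mathbf E_q(m_{jt}^\top\xi_{it})^2$, it follows that $\sum_i\mathbf E_q|\xi_{it}|^2\lesssim e_t/n$. If $a_t>cn$, the same bound follows from the support constraint. Thus

$$
\frac1{nT}\sum_ta_t\lesssim K^{-2},\qquad\frac1n\sum_iW_i\lesssim1,\qquad\text{where }W_i=\frac{D_i}K+K^2\mathbf E_q\|\xi_i\|^2 .
$$

For any functional $U\ge0$, the Gibbs variational inequality gives

$$
D_i^0+\mathbf E_qU(\xi_i)\ge-\log\sup_x\mathbf E\,e^{-U(\zeta)},\tag{A.11}
$$

where $\zeta$ is a random walk from $x$ with variance $\hat\tau_i^2$. Take $U(\zeta)=(n/2)\sum_{t\ge2}|\zeta_t|^2$ and note that $\hat\tau_i\sqrt n=s_iK/T$. Lemma 7 gives $\min(s_i,T/K)\lesssim1+W_i$. Because $T/K\to\infty$, for each fixed $M$ and all large $n$,

$$
W_i\le M\quad\Longrightarrow\quad s_i\lesssim1+W_i,\qquad\|\partial m_i\|^2\le2s_i^2W_i\lesssim(1+M)^3.\tag{A.12}
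$$

**Step 2: A frame of bounded energy.** Let $I_0=\{i:W_i\le M\}$. Choose the constant $M$ so large that $\Sigma_t=n^{-1}\sum_{I_0}x^*_{it}x_{it}^{*\top}\succeq cI$ for all $t$. Put $N_t=n^{-1}\sum_{I_0}x^*_{it}m_{it}^\top$. Then $\|\partial N\|\lesssim1$ and $|N_t-\Sigma_tO_t|\lesssim(a_t/n)^{1/2}$. Applying (A.1) to the sequence $\{c-\sigma_{\min}(N_t)\}_+$ shows that eventually $\sigma_{\min}(N_t)\ge c/2$ for all $t$.

The orthogonal polar factors of invertible matrices $N,N'$ differ by at most $2|N-N'|/\{\sigma_{\min}(N)+\sigma_{\min}(N')\}$ (Li, 1995). The polar factor of $\Sigma_tO_t$ is $O_t$. Hence the polar factors $R_t$ of $N_t$ satisfy $\|\partial R\|\le C$ and $\|R-O\|\lesssim1/K$, with deterministic constants.

The class $\{R\in O(d)^T:\|\partial R\|\le C\}$ contains a deterministic net $\mathcal N$ of $\|\cdot\|$-radius $O(1/K)$ with $\log|\mathcal N|\lesssim K\log K$. To see this, approximate a path by one that is constant on each of $\lceil K\rceil$ intervals, with values in a $1/K$-net of $O(d)$. Then keep one member of the class for each approximant that occurs.

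Replace $R$ by its nearest point in $\mathcal N$, and put $h_{it}=R_tm_{it}-x^*_{it}$. Then

$$
\|\partial R\|\lesssim1,\qquad\frac1n\sum_iK^2\big(\|h_i\|^2+\mathbf E_q\|\xi_i\|^2\big)\lesssim1.\tag{A.13}
$$

Every subsequence has a further one along which the linear interpolants of $R$ converge uniformly to some $R_\infty\in\mathcal R$ with $\|\dot R_\infty\|_{L^2}\lesssim1$. It suffices to prove (2) and (3) along it. Put $A_i=A(f_i;R_\infty)$, so that $A_i\lesssim1$.

**Step 3: Removing exceptional nodes.** Let $S$ be the set of multiples of $\eta$ in $(0,\eta^{-2}]$. Let $G$ be the set of nodes with

$$
W_i+K^2\|h_i\|^2\le1/\eta,\qquad\max_{s\in S}|\Gamma_i^s-\alpha^{3/2}\kappa_is/4|\le\eta .
$$

Its complement $H$ has $|H|\lesssim\eta n$. For $i\in G$, (A.12) allows us to round $s_i$ up to the next point $\bar s_i\in S$. Put $u_i=u_i^{\bar s_i}$ and $\Gamma_i=\Gamma_i^{\bar s_i}$. From (A.1), (A.2) and (A.12),

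$$
\frac1n\sum_G(\bar s_i+K^2\|u_i\|^2)\lesssim1,\qquad\max_G(\|\partial h_i\|+\|\partial u_i\|)\le C_\eta,\qquad\max_G(\|h_i\|_\infty+\|u_i\|_\infty)\to0.\tag{A.14}
$$

We must rule out a large gain from overfitting by the nodes in $H$. Let $\tilde\delta$ and $\tilde\Lambda$ be $\delta$ and $\Lambda$ computed after replacing $x_{jt}$ by $R_t^\top x^*_{jt}$ for all $j\in G$. Apply Lemma 6 with $\beta=\alpha$ and $y=n+\log(2^n|\mathcal N|)$ to every possible pair $(H,R)$, and take a union bound. Since $\log K=o(n)$,

$$
\alpha\tilde\Lambda+D_H\ge-y=-o(nK).\tag{A.15}
$$

Write $\epsilon_{it}=R_tx_{it}-x^*_{it}$. Within $H$ we have $\tilde\delta=\delta$, and within $G$ we have $\tilde\delta=0$. For $i\in H$ and $j\in G$,

$$
\delta-\tilde\delta=(x^*_{it}+\epsilon_{it})^\top\epsilon_{jt},\qquad|B(\delta)-B(\tilde\delta)|\lesssim|\epsilon_{jt}|(|\epsilon_{it}|+|\epsilon_{jt}|).
$$

By Cauchy–Schwarz and (A.13), the expected sum of the last bound over these pairs and all times is $O(\sqrt\eta\,nK)$.

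In $\Lambda-\tilde\Lambda$, the noise terms linear in $h$, from mixed pairs and from pairs within $G$, add up to $-\sum_Gg_i^\top h_i$. Those quadratic in $h$ are $o(nK)$, by Lemma 5(i) and $\sum_{i,t}|h_{it}|^2\lesssim K$. Also $\mathbf E_qB(\delta)=B(\mathbf E_q\delta)+\mathbf E_qb(\theta)-b(\mathbf E_q\theta)$. With (A.10) and (A.15), we obtain

$$
F(q)\ge F_1+F_2-C\sqrt\eta\,nK-o(nK),\tag{A.16}
$$

where

$$
\begin{aligned}
F_1&=\alpha\sum_t\sum_{i\ne j\in G}\{\mathbf E_qb(\theta)-b(\mathbf E_q\theta)\}+\sum_GD_i^0,\\
F_2&=\alpha\sum_t\sum_{i\ne j\in G}B(\mathbf E_q\delta)-\alpha\sum_Gg_i^\top h_i+K\sum_G\frac{\|\partial m_i\|^2}{2\bar s_i^2}.
\end{aligned}
$$

**Step 4: The fluctuations.** Fix $i\ne j\in G$, suppress $t$, and put $\bar\theta=\mathbf E_q\theta$. By (A.14), $\bar\theta-\theta^*\to0$ uniformly. Thus $b''\ge(1-C\eta)v$ within distance $4C_1\eta$ of $\bar\theta$. Comparison with a Huber function gives, for all $\theta$ and all $|\lambda|\le4C_1\eta$,

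$$
b(\theta)-b(\bar\theta)-b'(\bar\theta)(\theta-\bar\theta)\ge(1-C\eta)\,v\,\{\lambda(\theta-\bar\theta)-\lambda^2/2\}.
$$

Let $\chi_i$ be the projection of $\xi_i$ onto the ball of radius $\eta$, and choose

$$
\lambda=m_j^\top(\chi_i-\mathbf E_q\chi_i)+m_i^\top(\chi_j-\mathbf E_q\chi_j).
$$

We have $\theta-\bar\theta=m_j^\top\xi_i+m_i^\top\xi_j+\xi_i^\top\xi_j$ and $(m_j^\top\chi_i)(m_j^\top\xi_i)\ge(m_j^\top\chi_i)^2$. Independence of the two nodes therefore gives

$$
\mathbf E_qb(\theta)-b(\bar\theta)\ge\tfrac12(1-C\eta)\,v\,\mathbf E_q\{(m_j^\top\chi_i)^2+(m_i^\top\chi_j)^2\}.
$$

Sum over pairs, using $|H|\lesssim\eta n$ and (A.14). With $Q_{it}=(1-C\eta)\alpha nR_t^\top J_{it}R_t$, we get

$$
F_1\ge\sum_G\Big[D_i^0+\mathbf E_q\sum_t\min\{\tfrac12\xi_{it}^\top Q_{it}\xi_{it},\,c\eta^2n\}\Big].
$$

Suppose $s_i\ge\eta$. Split $\{2,\dots,T\}$ into $O(\eta K)$ windows of length $\lfloor T/(\eta K)\rfloor$, discarding $o(T)$ remaining times. On a window, $Q_{it}$ varies by a factor $1+o(1)$ in the semidefinite order, because $|R_t-R_{t'}|\lesssim(|t-t'|/T)^{1/2}$.

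For nonnegative numbers, $\exp\{-\sum_t\min(y_t,a)\}\le\exp(-\sum_ty_t)+e^{-a}$. So the truncation adds at most $e^{-c\eta^2n}$ to the bound of Lemma 7 on a window. That bound is at least a positive constant depending on $\eta$, so for large $n$ the truncation at most doubles it.

Multiply over windows by the Markov property and apply (A.11). The arguments of $\operatorname{arcsinh}$ in Lemma 7 are $O_\eta(K/T)=o(1)$. The bracket for node $i$ is thus at least

$$
K\{(1-C\eta)\sqrt\alpha\,\kappa_is_i/2-C\eta-o(1)\},
$$

uniformly in $i$. When $s_i<\eta$, we use only that the bracket is nonnegative. By (A.14),

$$
\frac{F_1}{nK}\ge\frac1n\sum_G\frac{\sqrt\alpha}2\kappa_i\bar s_i-C\eta-o(1).\tag{A.17}
$$

**Step 5: The means.** The convex conjugate of $B$ equals $\lambda^2/(2v)+O(|\lambda|^3)$ near zero, uniformly in $i,j,t$. Take $\omega$ as in (A.3). Since $\max|\omega|\to0$, Fenchel's inequality gives

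$$
B(\mathbf E_q\delta)\ge v\,\omega\,\mathbf E_q\delta-\{1+o(1)\}\,v\,\omega^2/2 .
$$

Here $\mathbf E_q\delta=h_{it}^\top x^*_{jt}+x_{it}^{*\top}h_{jt}+h_{it}^\top h_{jt}$. The last term contributes at most $Cn\max|\omega|\sum|h_{it}|^2=o(nK)$.

Apply (A.3) with $w=h$ and with $w=u$. By (A.4), the $k_i$ contribute $o(nK)$. By (A.13) and (A.14), replacing $J_i^G$ by $J_i$ costs $O(\eta nK)$. Substitute $\alpha g_i=P_i^{\bar s_i}u_i$ and use (A.2). The terms $\langle h_i,J_iu_i\rangle$ cancel, leaving

$$
\frac{F_2}{nK}\ge\frac1n\sum_G\Big[-\frac\alpha2K^2\langle u_i,J_iu_i\rangle+\frac{\frac12\|\partial m_i\|^2-\langle\partial h_i,\partial u_i\rangle}{\bar s_i^2}\Big]-C\eta-o(1).
$$

Since $\partial h_i=R\,\partial m_i+(\partial R)m_i^+-\partial x_i^*$, the bracket equals

$$
-\Gamma_i+\bar s_i^{-2}\Big\{\tfrac12\|\partial m_i-R^\top\partial u_i\|^2-\langle(\partial R)m_i^+,\partial u_i\rangle+\langle\partial x_i^*,\partial u_i\rangle\Big\}.
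$$

The third term in braces is uniformly $o(1)$, by (A.9).

In the second term, (A.14) allows us to replace $m_i^+$ by $(R^\top x_i^*)^+$ with uniform error $o(1)$. Its normalized sum over the nodes with $\bar s_i=s$ is then bounded in absolute value by

$$
\|\partial R\|\,\Big\|\frac1n\sum_{i\in G:\,\bar s_i=s}(\partial u_i^s)(x_i^{*+})^\top\Big\|,
$$

which tends to zero by Lemma 5(iii). Thus the frame cannot fit the noise of many nodes at once.

For the first term, put $y_i=m_i-R^\top u_i$. Then $\partial m_i-R^\top\partial u_i=\partial y_i+(\partial R)^\top u_i^+$, and the last summand has norm $o(1)$. Moreover, $y_{it}-R_\infty(t/T)^\top f_i(t/T)\to0$ uniformly over $t$ and $i\in G$. It follows that $\|\partial y_i\|^2\ge A_i-o(1)$ uniformly over $G$. Otherwise, choose violating nodes whose curves converge in $C^1$ to some $f$. Their interpolated $y_i$ converge uniformly to $R_\infty^\top f$ and their $A_i$ converge to $A(f;R_\infty)$, contradicting lower semicontinuity of the energy.

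Using the definition of $G$ to evaluate $\Gamma_i$, we conclude that

$$
\frac{F_2}{nK}\ge\frac1n\sum_G\Big\{\frac{A_i}{2\bar s_i^2}-\frac{\alpha^{3/2}}4\kappa_i\bar s_i\Big\}-C\eta-o(1).\tag{A.18}
$$

**Step 6: Conclusion.** Combine (A.16)–(A.18) with (A.5) and (A2). Since $A_i\lesssim1$ and $|H|\lesssim\eta n$,

$$
\frac{F(q)}{nK}\ge\frac32\gamma^{2/3}\Phi(R_\infty)+\frac cn\sum_G\frac{\{\bar s_i-s(f_i;R_\infty)\}^2}{\bar s_i}-C\sqrt\eta-o(1).
$$

The frame $R_\infty$ does not depend on $\eta$. Comparing with $\limsup F(q)/(nK)\le V$ and letting $\eta\to0$ shows that $R_\infty\in\mathcal R^*$ and proves (2).

The middle term is then at most $C\sqrt\eta+o(1)$. Cauchy–Schwarz and (A.14) give $n^{-1}\sum_G|s_i-s(f_i;R_\infty)|\le C\eta^{1/4}+o(1)$. The nodes in $H$ contribute $O(\eta)$ to the second term of (3), so that term tends to zero at $R=R_\infty$. The first term tends to zero by (A.13) and the uniform convergence of $R$. ∎

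### A.4 Proof of Theorem 2

In Section A.2, give every node the same scale, obtained by rounding $\{\bar A(I_d)/(\gamma\bar\kappa)\}^{1/3}$ up to a positive multiple of $\eta$. This gives the upper bound.

Inequality (A.10) also holds for the common prior, so Steps 1–5 apply unchanged, with all $\bar s_i$ equal. In Step 6, apply (A.5) once, to $n^{-1}\sum_GA_i$ and $n^{-1}\sum_G\kappa_i$. These differ from $\bar A(R_\infty)$ and $\bar\kappa$ by $O(\eta)+o(1)$. The argument concludes as before, with error $C\eta^{1/3}$ in place of $C\sqrt\eta$.

To find the minimizers, put $\Omega=R\dot R^\top$. This matrix is skew-symmetric, $\dot R=-\Omega R$, and

$$
A(f;R)=\|\dot f+\Omega f\|_{L^2}^2.\tag{A.19}
$$

For each $r$, the integral $\int|\dot f+\Omega f|^2d\mu$ is strictly convex in $\Omega$. It is minimized over skew-symmetric matrices exactly when $\int(\dot f+\Omega f)f^\top d\mu$ is symmetric, which is (4). Since $\Sigma(r)$ is positive definite, the limiting curves $R^\top f$ are a fixed orthogonal transformation of the true curves exactly when $R$ is constant, that is, when $\Omega=0$. ∎

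### A.5 Proof of Theorem 3

Let $R$ be nonconstant. Put $Q=\int_0^1\Omega^\top\Omega\,dr$ and $a^2=\operatorname{tr}(Q)/2>0$. The nonzero singular values of a skew-symmetric matrix come in pairs, so $\|\Omega\|_{op}^2\le|\Omega|^2/2$. Thus $0\preceq Q/a^2\preceq I$ and $\operatorname{tr}(Q/a^2)=2$. Such a matrix is a convex combination of orthogonal projections of rank two.

For constant $f$, we have $A(f;R)=f^\top Qf$ and $A(f;I_d)=0$. By concavity of the cube root, the constant curves contribute at least $a^{2/3}$ times the left side of (5) to $\Phi(R)-\Phi(I_d)$.

For any other $f$, (A.19) and subadditivity of $y\mapsto y^{2/3}$ give

$$
A(f;R)^{1/3}-A(f;I_d)^{1/3}\ge-\|\Omega f\|_{L^2}^{2/3}\ge-\{a\sup_r|f(r)|\}^{2/3}.
$$

Hence (5) implies $\Phi(R)>\Phi(I_d)$. Theorem 1 gives the remaining claims. ∎

### A.6 Auxiliary Lemmas

**Lemma 4 (Trace and determinant).** *For fixed $s>0$, uniformly in $i$,*

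$$
K^{-1}\operatorname{tr}\{\alpha nJ_i(P_i^s)^{-1}\}=\tfrac12\sqrt\alpha\,\kappa_is+o(1),\qquad K^{-1}\log\det(\tau_s^2P_i^s)=\sqrt\alpha\,\kappa_is+o(1).
$$

*Proof.* Divide time into $N_0$ nearly equal blocks. On each block, $J_{it}$ lies between $1-C/N_0$ and $1+C/N_0$ times its initial value.

Deleting the increments between blocks decreases $L$. Replacing them by $2|y_t|^2$ at both ends of every block increases $L$. On a block of length $\ell$, the resulting scalar matrices have eigenvalues $\lambda_k=2-2\cos(\pi k/\ell)$, with $0\le k<\ell$ and $1\le k\le\ell$ respectively.

For an eigenvalue $\nu$ of the frozen information matrix, put $a=\alpha n\tau_s^2\nu=\alpha\nu(sK/T)^2$, which tends to zero. Comparing monotone sums with integrals gives, for either range of $k$,

$$
\sum_k\frac a{a+\lambda_k}=\ell\sqrt{\frac a{a+4}}+O(1),\qquad\sum_k\log(a+\lambda_k)=2\ell\operatorname{arcsinh}\frac{\sqrt a}2+O(\log T).
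$$

Sum over eigenvalues and blocks, noting that $\log T=o(K)$. Let $n\to\infty$ and then $N_0\to\infty$. ∎

**Lemma 5 (Smoothed noise).** *Fix $s>0$, and let $Z_t=(z_{ijt})_{ij}$ with zero diagonal. The following quantities tend to zero in probability:*

*(i)* $n^{-1}\max_t\|Z_t\|_{op}$;

*(ii)* $n^{-1}\sum_i|\Gamma_i^s-\alpha^{3/2}\kappa_is/4|$;

*(iii) with suprema over all sets $G$ of nodes,*

$$
\sup_G\Big\|\frac1n\sum_{j\in G}(\partial u_j^s)(x_j^{*+})^\top\Big\|^2\quad\text{and}\quad\frac1n\sum_i\sup_G\Big\|\frac Kn\sum_{j\in G\setminus\{i\}}v_{ij}x_j^*x_i^{*\top}u_j^s\Big\|^2 .
$$

*Proof.* Constants may depend on $s$, which we suppress. The $z_{ijt}$ are independent, centered and uniformly sub-Gaussian. Hence $\|Z_t\|_{op}\le C\sqrt n$ with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.4.5). A union bound gives (i).

Bounded fourth moments imply $\operatorname{Var}(z^\top Qz)\lesssim|Q|^2$ for deterministic $Q$. The vector $\tilde g_j=g_j/\sqrt n$ is the image of $z$ under a matrix of bounded operator norm. For $j\ne l$, only the links between $j$ and $l$ are shared, so $\|\operatorname{Cov}(\tilde g_j,\tilde g_l)\|_{op}\lesssim1/n$. The matrix $nP_j^{-1}$ has bounded operator norm and, by Lemma 4, trace $O(K)$.

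Now $\Gamma_j=\alpha^2\tilde g_j^\top(nP_j^{-1})\tilde g_j/(2K)$. Its variance is $O(1/K)$, and Lemma 4 gives its mean. This proves (ii).

For (iii), use $\sup_G\|n^{-1}\sum_GV_j\|^2\le n^{-2}\sum_{j,l}|\langle V_j,V_l\rangle|$. In both cases,

$$
\langle V_j,V_l\rangle=(\mathsf Du_j)^\top M(\mathsf Du_l),
$$

where $\mathsf D$ is $T^{-1/2}\partial$ or $KT^{-1/2}I$, and $M$ is a deterministic matrix, depending on the indices, of bounded operator norm. Write $\mathsf Du_j=E_j\tilde g_j$. By (A.2), $\mathsf D^\top\mathsf D\preceq CP_j/K$, and so $E_j^\top E_j\preceq CnP_j^{-1}/K$. Thus $|E_j|\lesssim1$ and $\|E_j\|_{op}\lesssim K^{-1/2}$.

The matrix $E_j^\top ME_l$ consequently has nuclear norm $O(1)$ and Frobenius norm $O(K^{-1/2})$. For $j\ne l$, the inner product $\langle V_j,V_l\rangle$ therefore has mean $O(1/n)$ and variance $O(1/K)$. For $j=l$, its mean is $O(1)$. Both quantities in (iii) have expectation $O(n^{-1}+K^{-1/2})$. ∎

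The next lemma is the basic inequality for fractional posteriors (Bhattacharya, Pati and Yang, 2019; Yang, Pati and Bhattacharya, 2020).

**Lemma 6 (Change of measure).** *Fix $\beta\in(0,1)$, $y>0$ and a prior $\pi$. Let the array $\delta$ be a deterministic function of the parameter. With probability at least $1-e^{-y}$, every $q$ under which $\max|\delta|\le2C_1^2$ satisfies*

$$
\beta\,\mathbf E_q\sum\{B(\delta)-z\delta\}+D_{KL}(q\,\|\,\pi)\ge c_\beta\,\mathbf E_q\sum\delta^2-y .
$$

*Proof.* The variable $\int\exp\sum\{\beta z\delta-B(\beta\delta)\}\,d\pi$ has mean one, so it is at most $e^y$ with the stated probability. On that event, the Gibbs variational inequality bounds the left side below by $\mathbf E_q\sum\{\beta B(\delta)-B(\beta\delta)\}-y$. Strong convexity of $b$ on bounded intervals finishes the proof. ∎

**Lemma 7 (Cost of confinement).** *Let $\zeta$ be a random walk with $\zeta_0=x$ and $\mathcal N(0,\tau^2I_d)$ increments. If $Q\succeq0$ has eigenvalues $a_1,\dots,a_d$, then*

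$$
\sup_x\mathbf E\exp\Big(-\frac12\sum_{t=1}^\ell\zeta_t^\top Q\zeta_t\Big)\le2^{d/2}\exp\Big\{-\ell\sum_{k=1}^d\operatorname{arcsinh}\frac{\tau\sqrt{a_k}}2\Big\}.
$$

*Proof.* Diagonalize $Q$ and consider one coordinate, with eigenvalue $a$. The Gaussian integral is largest at $x=0$, where it equals $\Delta_\ell^{-1/2}$ for a tridiagonal determinant satisfying

$$
\Delta_0=1,\qquad\Delta_1=1+\tau^2a,\qquad\Delta_\ell=(2+\tau^2a)\Delta_{\ell-1}-\Delta_{\ell-2}.
$$

With $w=\operatorname{arcsinh}(\tau\sqrt a/2)$, the solution is $\Delta_\ell=\cosh\{(2\ell+1)w\}/\cosh w\ge e^{2\ell w}/2$. ∎

## References

Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Annals of Statistics* 47.

Dalla Riva, G. V. (2026). Random dot product graphs as dynamical systems: limitations and opportunities. arXiv:2603.05703.

Gribonval, R. and Nielsen, M. (2003). Sparse representations in unions of bases. *IEEE Transactions on Information Theory* 49.

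Li, R.-C. (1995). New perturbation bounds for the unitary polar factor. *SIAM Journal on Matrix Analysis and Applications* 16.

Loyal, J. D. (2024). Fast variational inference of latent space models for dynamic networks using Bayesian P-splines. arXiv:2401.09715.

Loyal, J. D. (2025). Generalized Bayesian inference for dynamic random dot product graphs. arXiv:2509.19748.

MacDonald, P. W., Levina, E. and Zhu, J. (2022). Latent process models for functional network data. arXiv:2210.07491.

Massart, E. and Absil, P.-A. (2020). Quotient geometry with simple geodesics for the manifold of fixed-rank positive-semidefinite matrices. *SIAM Journal on Matrix Analysis and Applications* 41.

Rastelli, R. and Corneli, M. (2021). Continuous latent position models for instantaneous interactions. arXiv:2103.17146.

Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. *Electronic Journal of Statistics* 7.

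Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wahba, G. (1985). A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. *Annals of Statistics* 13.

Wipf, D. and Nagarajan, S. (2007). A new view of automatic relevance determination. *NIPS*.

Yang, Y., Pati, D. and Bhattacharya, A. (2020). α-variational inference with statistical guarantees. *Annals of Statistics* 48.

Zhao, P., Bhattacharya, A., Pati, D. and Mallick, B. K. (2024). Structured optimal variational inference for dynamic latent space models. *Journal of Machine Learning Research* 25.
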